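\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\RW}{\operatorname{RW}}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\renewcommand{\S}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Agnostically Learning Juntas from Random Walks\\ to within a Factor $1+\eps$}
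\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $f:\cube\ra\bits$ be arbitrary, and let $\opt(f)$ be its distance from the class of $k$-juntas. We prove that a random walk labeled by $f$ suffices to find, with probability $1-\delta$, a $k$-junta at distance at most $(1+\eps)\opt(f)$ from $f$ in time $(C/\eps^2)^{k+2}\, n\log^2(n/\delta)$, where $C$ is an absolute constant. Arpe and Mossel obtained distance $\opt(f)+\eps$ in time $\poly(n,2^{k^2},\eps^{-k},\log(1/\delta))$. The multiplicative guarantee in singly exponential time appears to be new even with membership queries. The walk has length $2^kn\cdot\poly(k,1/\eps,\log(n/\delta))$, and length $\Omega(2^kn/k)$ is necessary. We also prove that, under the randomized Strong Exponential Time Hypothesis, the factor $\eps^{-2k}$ in the running time cannot be replaced by $\eps^{-(2-\gamma)k}$ for any $\gamma>0$, even with membership queries and additive error.
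\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Suppose that we watch a system with $n$ binary attributes, one of which changes at each time step, and that every state comes with a label. We would like to name $k$ attributes that explain the labels as well as possible, together with the rule that does so. We cannot steer the system, and we have no reason to believe that any $k$ attributes explain the labels perfectly. A function of $k$ attributes is called a {\em $k$-junta}, and the task is known as {\em proper agnostic learning of juntas from a random walk}.

Arpe and Mossel~\cite{AM08} showed that this task does not require a search through all $\binom nk$ sets of attributes. If $f$ is the labeling function and $\opt(f)$ is the error of the best $k$-junta, their algorithm reaches error $\opt(f)+\eps$ in time $\poly(n,2^{k^2},\eps^{-k},\log(1/\delta))$.

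This result suggests three questions. First, a junta on $\log n$ variables has a truth table of size $n$, but the bound above is then $n^{O(\log n)}$ even for constant $\eps$. Is polynomial time enough? Second, an additive guarantee says little when $\opt(f)$ is much smaller than $\eps$, which is when juntas describe the data best. Can the excess error be made proportional to $\opt(f)$? Third, does the exponent of $1/\eps$ have to grow with $k$, and if so, at what rate? We answer all three, the last one under standard complexity assumptions.

\subsection{Our Results and Techniques}

Throughout, $1\leq k\leq n$, $0<\eps\leq 1$, and $0<\delta\leq 1/2$. Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following property. Given $k,\eps,\delta$ and a random walk on $\cube$ labeled by any $f:\cube\ra\bits$, it outputs a $k$-junta $h$ such that, with probability at least $1-\delta$,
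\[\Pr_x[h(x)\neq f(x)]\leq(1+\eps)\opt(f)\;.\]
It observes $O\bigl(k^6\,2^k\,\eps^{-4}\,n\log^2(n/(\eps\delta))\bigr)$ steps of the walk and runs in time $(C/\eps^2)^{k+2}\,n\log^2(n/\delta)$.
\end{theorem}

Since $\opt(f)\leq 1/2$, this implies the additive guarantee. For $k=O(\log n)$, Theorem~\ref{thm:main} is a polynomial-time approximation scheme for the closest $k$-junta. The length of the walk is optimal up to a factor $\poly(k,1/\eps,\log(n/\delta))$ (Proposition~\ref{prop:length}); we do not know whether the power $\eps^{-4}$ is needed. Our second result shows that the running time is essentially optimal as well. The two hypotheses it uses are stated in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Consider randomized algorithms that have membership queries to $f$ and output, with probability at least $2/3$, a $k$-junta of error at most $\opt(f)+\eps$.
\begin{enumerate}[(a)]
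\item Under randomized SETH, there are no constants $\gamma>0$ and $A\geq 1$ for which such an algorithm runs in time $2^{k^A}(n/\eps)^A\cdot\eps^{-(2-\gamma)k}$.
\item Under randomized Gap-ETH, there are $\alpha,\eps_0>0$ such that, for every fixed $\eps<\eps_0$, no such algorithm runs in time $\eps^{-\alpha k}\poly(n)$.
\end{enumerate}
\end{theorem}

The algorithm grows a set $I$ of variables one at a time. It draws each new variable according to a damped version of its {\em normalized influence} given the variables in $I$, an idea that we take from the junta tester of Iyer, Tal, and Whitmeyer~\cite{ITW21}. Let $J$ be the variable set of an optimal junta, and suppose that $I\subseteq J$. Our main technical lemma (Lemma~\ref{lem:progress}) shows that either $I$ already supports a $(1+\eps/2)$-approximation, or the next variable lies in $J$ with probability $\Omega(\eps^2|J\setminus I|/k)$. This bound does not deteriorate when $\opt(f)$ is small, because the Fourier weight that can mislead the algorithm shrinks along with the current error. A run of $k$ draws therefore succeeds with probability $\Omega(\eps^2)^k$.

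To estimate the influences, we need pairs of points that agree on $I$ but differ in many other coordinates. A walk rarely produces such pairs. Lemma~\ref{lem:progress} also shows that they are needed only when the current error is large, in which case coarse estimates suffice. This trade-off keeps the dependence of the walk length on $k$ at $2^k\poly(k)$.

For Theorem~\ref{thm:lower}, we encode a formula into a Boolean function in such a way that selecting one variable of the junta amounts to assigning $s$ variables of the formula. The encoding needs accuracy only about $2^{-s/2}$, which gives the exponent $2k$.

\subsection{Related Work}

In the random walk model, Bshouty et al.~\cite{BMOS05} showed how to extract noisy pairs of points from a walk and how to find large low-level Fourier coefficients with them. We use a version of the first step. Arpe and Mossel~\cite{AM08} build on the second, and we share with them the device of comparing the optimal junta with its subfunctions. Jackson and Wimmer~\cite{JW14} proved that juntas are agnostically learnable in a more general random walk model, which we do not treat. Cornacchia, Mikulincer, and Mossel~\cite{CMM26} showed that gradient descent learns juntas from walks labeled by a junta.

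With membership queries, Gopalan, Kalai, and Klivans~\cite{GKK08} properly learn juntas to additive error $\eps$ in time $\poly(n,k^k,\eps^{-k})$. The work closest to ours is~\cite{ITW21}. Building on De, Mossel, and Neeman~\cite{DMN19}, it samples variables by normalized influence (a quantity due to Talagrand~\cite{Tal94}) until $O(k/\eps^2)$ candidates have been collected. Trying all $k$-subsets of the candidates takes time $O(1/\eps^2)^k\poly(n,1/\eps)$. Thus, for {\em additive error and membership queries}, this running time is implicit in~\cite{ITW21}, and we do not claim it as new. Theorem~\ref{thm:lower} shows that its exponent is optimal.

Theorem~\ref{thm:main} goes beyond that bound in two respects. The first is the guarantee. The generic way to obtain a factor $1+\eps$ from an additive learner is to run it with accuracy about $\eps2^{-k}$, which brings back a running time of $2^{\Theta(k^2)}$ for constant $\eps$. The second is the model. A walk leaves $k/\eps^2$ given coordinates in place, while changing a constant fraction of the others, only with probability $\exp(-\Omega(k/\eps^2))$. Our walk has length polynomial in $1/\eps$, and its dependence on $k$ is within $\poly(k)$ of the size of the truth table.

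Tolerant junta testers with a constant multiplicative gap, larger than $16$, were given by Blais et al.~\cite{BCELR19}. The later testers~\cite{ITW21,NP24,CPS25} estimate $\opt(f)$ additively with $2^{o(k)}$ queries for constant $\eps$; their goal is to save queries rather than time. We know of no earlier algorithm, in either model, that finds a $(1+\eps)$-approximately closest $k$-junta in time $2^{O(k)}\poly(n)$ for every fixed $\eps$.

\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the model. Section~\ref{sec:estimates} develops the estimates that we compute from a walk. Theorem~\ref{thm:main} is proved in Section~\ref{sec:juntas}, and the lower bounds are proved in Section~\ref{sec:lower}. The Appendix shows how to obtain independent noisy pairs from one walk.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$. For $x,y\in\cube$, the coordinate-wise product is $x\odot y$, and $x|_I$ is the part of $x$ indexed by $I\subseteq[n]$. Inner products and norms refer to the uniform distribution. We use the characters $\chi_S(x)=\prod_{i\in S}x_i$, the Fourier coefficients $\hat f(S)=\langle f,\chi_S\rangle$, and the identity $\langle f,g\rangle=\sum_S\hat f(S)\hat g(S)$. For Boolean $f$ and $g$, put $\Delta(f,g)=\Pr[f(x)\neq g(x)]$. Then $\langle f,g\rangle=1-2\Delta(f,g)$, $\|f-g\|_1=2\Delta(f,g)$, and $\|f-g\|_2^2=4\Delta(f,g)$.

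An {\em $I$-junta} is a Boolean function of $x|_I$, and a {\em $k$-junta} is an $I$-junta with $|I|\leq k$. The minimum of $\Delta(f,g)$ over all $k$-juntas $g$ is $\opt(f)$. Let
\[f_I=\E[f(x)\mid x|_I]=\sum_{S\subseteq I}\hat f(S)\chi_S\qquad\text{and}\qquad V(I)=\|f-f_I\|_2^2=\sum_{S\not\subseteq I}\hat f(S)^2\;.\]
The largest value of $\langle f,h\rangle$ over $I$-juntas $h$ is $\|f_I\|_1$, attained by $\sgn f_I$. Since $f_I$ is an orthogonal projection of $f$,
\begin{equation}\label{eqn:V}
V(I)\leq 4\Delta(f,h)\qquad\text{for every $I$-junta $h$.}
\end{equation}
We also need the standard fact that
\begin{equation}\label{eqn:mindist}
\Delta(g,h)\geq 2^{-k}\qquad\text{for distinct $k$-juntas $g$ and $h$.}
\end{equation}
Indeed, let $S$ be a largest set on which $g-h$ has a nonzero Fourier coefficient. Then $|S|\leq k$, and $g-h$ remains a nonzero function however the variables outside $S$ are fixed.

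Call an estimate $\tilde\mu$ of a number $\mu\geq 0$ {\em $(\theta,\nu)$-accurate} if $|\tilde\mu-\mu|\leq\theta(\mu+\nu)$. Let $\tilde\mu$ be the average of $m$ independent copies of a random variable with values in $[0,B]$ and mean $\mu$. Bernstein's inequality gives $\Pr[|\tilde\mu-\mu|>u]\leq 2\exp(-mu^2/(2B\mu+2Bu/3))$. Hence, for $0<\theta\leq 1$ and $\nu>0$,
\begin{equation}\label{eqn:bernstein}
\Pr[\tilde\mu\text{ is not $(\theta,\nu)$-accurate}]\leq 2\exp\left(-\frac{\theta^2\nu m}{3B}\right)\;.
\end{equation}

\section{The Random Walk Learning Model}\label{sec:model}

The model is that of~\cite{AM08}. The oracle $\RW(f)$ starts at a uniformly random point of $\cube$. In each step it flips one coordinate, chosen uniformly and independently of the past. The learner sees all visited points and their labels under $f$. Nothing is assumed about $f:\cube\ra\bits$.

A {\em proper} learner outputs a set of at most $k$ variables and a truth table on them. The {\em additive} goal is $\Delta(f,h)\leq\opt(f)+\eps$, and the {\em multiplicative} goal is $\Delta(f,h)\leq(1+\eps)\opt(f)$. A learner with {\em membership queries} may evaluate $f$ wherever it likes, so it can simulate $\RW(f)$. Theorem~\ref{thm:main} thus concerns the harder goal with the weaker access, and Theorem~\ref{thm:lower} concerns the easier goal with the stronger access.

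In the upper bound, we charge unit cost for arithmetic operations and for draws from standard distributions. A step of the walk is reported as the flipped coordinate and the new label. Reading every point in full would cost at most another factor of $n$.

\section{Estimates from Labeled Random Walks}\label{sec:estimates}

A {\em $\rho$-correlated pair} $(x,y)$ consists of a uniform point $x$ and a point $y$ obtained by flipping each coordinate of $x$ independently with probability $(1-\rho)/2$. The next lemma is a variant of a simulation in~\cite{BMOS05}. Its proof is in Appendix~\ref{sec:pairs}.

\begin{lemma}\label{lem:pairs}
Let $\rho_1,\ldots,\rho_M\in[1/2,1]$. From $O(Mn\log(Mn/\delta))$ steps of $\RW(f)$, and in time of the same order, one can produce $M$ labeled pairs whose joint distribution is within total variation distance $\delta$ of that of independent pairs, the $i$th of which is $\rho_i$-correlated.
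\end{lemma}

For $t\in[k]$ and $d\geq 1$, define
\[a_t=1-\frac{t}{4k}\;,\qquad b=1-\frac1{8k}\;,\qquad \beta_t(d)=b^d-a_t^d\;,\qquad \nu_t=2^{t/4-k}\;.\]
We always have $0<\beta_t(d)\leq 1$. For $d\leq k$, we have $b^{d-1}\geq 7/8$ and $a_1^{d-1}\geq 3/4$, and therefore
\begin{equation}\label{eqn:beta}
\beta_t(d)\geq b^{d-1}(b-a_t)\geq\frac{t}{11k}\qquad\text{and}\qquad\beta_1(d)\geq d\,a_1^{d-1}(b-a_1)\geq\frac{d}{11k}\;.
\end{equation}
For $|I|<k$ and $j\notin I$, the {\em damped normalized influence} of $j$ given $I$ is
\[p_{I,t}(j)=\sum_{S\ni j}\hat f(S)^2\,\frac{\beta_t(|S\setminus I|)}{|S\setminus I|}\;.\]
Each set $S\not\subseteq I$ spreads its damped weight evenly over $S\setminus I$. Consequently, for every $J\supseteq I$,
\begin{equation}\label{eqn:sums}
\sum_{j\notin I}p_{I,t}(j)\leq V(I)\qquad\text{and}\qquad\sum_{j\in J\setminus I}p_{I,t}(j)\geq\sum_{S\subseteq J,\;S\not\subseteq I}\hat f(S)^2\beta_t(|S\setminus I|)\;.
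\end{equation}

A {\em pair of type $t$} is obtained by drawing $\rho$ uniformly from $[a_t,b]$ and then drawing a $\rho$-correlated pair $(x,y)$. The value $\rho$ is kept with the pair. For $\sigma\in\bits$, let
\[Z^\sigma_{I,t,j}=(b-a_t)\cdot\frac{\mathbf 1\bigl[f(x)\neq f(y),\ x|_I=y|_I,\ x_jy_j=\sigma\bigr]}{\left(\frac{1+\rho}2\right)^{|I|}\cdot\frac{1+\sigma\rho}2}\;.\]

\begin{lemma}\label{lem:estimator}
Let $|I|<k$, $j\notin I$, $t\in[k]$, and $\mu^\sigma=\E[Z^\sigma_{I,t,j}]$. Then
\[\mu^--\mu^+=p_{I,t}(j)\;,\qquad\mu^-+\mu^+\leq V(I)\;,\qquad 0\leq Z^\sigma_{I,t,j}\leq 4k2^k\nu_t\;.\]
\end{lemma}
\begin{proof}
Fix $\rho$. The denominator of $Z^\sigma_{I,t,j}$ is the probability that $x|_I=y|_I$ and $x_jy_j=\sigma$. Let $P^\sigma(\rho)$ be the probability of $f(x)\neq f(y)$ given this event, so that $\mu^\sigma=\int_{a_t}^bP^\sigma(\rho)\,d\rho$. The event concerns only $z=x\odot y$, which is independent of $x$, and $\E_x[f(x)f(x\odot z)]=\sum_S\hat f(S)^2\chi_S(z)$. Hence
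\[1-2P^\sigma(\rho)=\sum_{S\not\ni j}\hat f(S)^2\rho^{|S\setminus I|}+\sigma\sum_{S\ni j}\hat f(S)^2\rho^{|S\setminus I|-1}\;.\]
It follows that $P^--P^+=\sum_{S\ni j}\hat f(S)^2\rho^{|S\setminus I|-1}$, which integrates to $p_{I,t}(j)$. Moreover,
\[P^-+P^+=1-\sum_{S\not\ni j}\hat f(S)^2\rho^{|S\setminus I|}\leq 1-\sum_{S\subseteq I}\hat f(S)^2=V(I)\;,\]
which gives the second claim. For the third, we have $b-a_t\leq 1/4$, $(1+\sigma\rho)/2\geq 1/(16k)$, and $(1+\rho)/2\geq 1-t/(8k)\geq 2^{-t/(4k)}$. The last step uses $2^{-u}\leq 1-u/2$ for $u\in[0,1]$. Thus $Z^\sigma_{I,t,j}\leq 4k2^{t/4}$.
\end{proof}

Small positive errors on $n$ irrelevant variables could outweigh the variables that we are looking for. We therefore use estimates that never exceed the true values. Given estimates $\tilde\mu^\pm$ of $\mu^\pm$, put
\begin{equation}\label{eqn:q}
q_{I,t}(j)=\max\bigl\{0,\ \tilde\mu^--\tilde\mu^+-2\theta(\tilde\mu^-+\tilde\mu^++2\nu_t)\bigr\}\;.
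\end{equation}

\begin{corollary}\label{cor:under}
If $\theta\leq 1/2$ and both $\tilde\mu^\pm$ are $(\theta,\nu_t)$-accurate, then
\[p_{I,t}(j)-8\theta\,(V(I)+\nu_t)\leq q_{I,t}(j)\leq p_{I,t}(j)\;.\]
\end{corollary}
\begin{proof}
Let $W=\mu^-+\mu^++2\nu_t$, and define $\tilde W$ likewise from the estimates. Then $\tilde\mu^--\tilde\mu^+$ is within $\theta W$ of $p_{I,t}(j)$, and $\tilde W$ is within $\theta W$ of $W$. The latter gives $\theta W\leq 2\theta\tilde W\leq 3\theta W$. So the second entry of the maximum in~(\ref{eqn:q}) lies between $p_{I,t}(j)-4\theta W$ and $p_{I,t}(j)$. Finally, $p_{I,t}(j)\geq 0$ and $W\leq 2(V(I)+\nu_t)$.
\end{proof}

For a labeled sample and a set $I$, the {\em majority junta} $h_I$ assigns to each $\alpha\in\bits^{|I|}$ a most frequent label among the sample points with $x|_I=\alpha$, with ties broken in a fixed way. The next proposition shows that accuracy at scale $2^{-k}$ yields purely multiplicative guarantees, however small the errors are.

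\begin{proposition}\label{prop:select}
Let $0<\theta<1/3$ and $\kappa=(1+3\theta)/(1-3\theta)$.
\begin{enumerate}[(a)]
\item Let $|I|\leq k$, and suppose that the sample frequencies of all events $\{x|_I=\alpha,\ f(x)=\sigma\}$ are $(\theta,2^{-k})$-accurate. Then $\Delta(f,h_I)\leq\kappa\Delta(f,h')$ for every $I$-junta $h'$.
\item Suppose that we have $(\theta,2^{-k})$-accurate estimates of the distances from $f$ to all members of a family of k-juntas, and that $h$ has the smallest estimate. Then $\Delta(f,h)\leq\kappa\Delta(f,h')$ for every $h'$ in the family.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $\mu+\mu'\geq 2^{-k}$ and that $(\theta,2^{-k})$-accurate estimates of these numbers satisfy $\tilde\mu\leq\tilde\mu'$. Then
\[\mu-\mu'\leq\theta(\mu+\mu'+2^{1-k})\leq 3\theta(\mu+\mu')\;,\]
that is, $\mu\leq\kappa\mu'$. For (a), fix $\alpha$, and let $\mu$ and $\mu'$ be the probabilities that $x|_I=\alpha$ and $h_I$ is wrong or right at $x$, respectively. Their sum is $2^{-|I|}$, so $\mu\leq\kappa\min\{\mu,\mu'\}$. Now sum over $\alpha$. For (b), we may assume $h\neq h'$, and then $\Delta(f,h)+\Delta(f,h')\geq 2^{-k}$ by~(\ref{eqn:mindist}).
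\end{proof}

\section{Agnostically Learning Juntas}\label{sec:juntas}

Let $g$ be a $J$-junta with $|J|=k$. Call a set $I\subseteq J$ {\em good for $g$} if the variables in $J\setminus I$ can be fixed so that the resulting subfunction $g'$ of $g$ satisfies
\[\Delta(f,g')\leq(1+\eps/2)\,\Delta(f,g)\;.\]
In particular, $J$ is good. Our main technical lemma says that if $I$ is not good, then the missing variables have large influence compared with both the total $V(I)$ and the estimation scale $\nu_t$.

\begin{lemma}\label{lem:progress}
Suppose that $I\subseteq J$ is not good for $g$, and let $\ell=k-|I|$. Then, for $t=1$ or for $t=\ell$,
\[\sum_{j\in J\setminus I}p_{I,t}(j)\geq c\,\eps^2\,\frac\ell k\,\bigl(V(I)+\nu_t\bigr)\;,\]
where $c=1/25000$.
\end{lemma}
\begin{proof}
Among the subfunctions obtained by fixing $J\setminus I$, let $g'$ be closest to $f$, and put $\eta=\Delta(f,g')$. As $I$ is not good, we have $g'\neq g$, $\eta-\Delta(f,g)\geq\eps\eta/3$, and $\Delta(g,g')\leq 2\eta$. By~(\ref{eqn:V}) and~(\ref{eqn:mindist}),
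\begin{equation}\label{eqn:eta}
V(I)\leq 4\eta\qquad\text{and}\qquad 2^{-k}\leq 2\eta\;.
\end{equation}
Let $\F=\{S\subseteq J: S\not\subseteq I\}$ and $d(S)=|S\setminus I|$. The average of the subfunctions is $g_I$, so $\langle f,g_I\rangle\leq\langle f,g'\rangle$. Hence
\begin{equation}\label{eqn:corr}
\sum_{S\in\F}\hat f(S)\hat g(S)=\langle f,g\rangle-\langle f,g_I\rangle\geq 2\bigl(\eta-\Delta(f,g)\bigr)\geq\frac{2\eps\eta}3\;.
\end{equation}
On $\F$, the Fourier coefficients of $g$ equal those of $g-g'$. Therefore
\begin{equation}\label{eqn:ghat}
\sum_{S\in\F}\hat g(S)^2\leq\|g-g'\|_2^2\leq 8\eta\qquad\text{and}\qquad\max_{S\in\F}|\hat g(S)|\leq\|g-g'\|_1\leq 4\eta\;.
\end{equation}
Put $G_t=\sum_{S\in\F}\hat g(S)^2/\beta_t(d(S))$. We claim that some $t\in\{1,\ell\}$ satisfies
\begin{equation}\label{eqn:claim}
G_t\leq 1408\,\eta\,k/\ell\qquad\text{and}\qquad\nu_t\leq 3\eta\;.
\end{equation}

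If $\eta\geq\nu_\ell$, take $t=\ell$. Then~(\ref{eqn:beta}) and~(\ref{eqn:ghat}) give $G_\ell\leq 88\eta k/\ell$.

If $\eta<\nu_\ell=2^{\ell/4-k}$, take $t=1$. By~(\ref{eqn:eta}), $\nu_1\leq 2^{1/4}\cdot 2\eta\leq 3\eta$. The binary entropy of $1/10$ is less than $1/2$, so at most $2^{k-\ell}\cdot 2^{\ell/2}$ sets $S\in\F$ have $d(S)\leq\ell/10$. We apply the second bound in~(\ref{eqn:ghat}) to these sets and the first bound to the others:
\[\sum_{S\in\F}\frac{\hat g(S)^2}{d(S)}\leq 16\eta^2\,2^{k-\ell/2}+\frac{80\eta}\ell\leq 16\eta\,2^{-\ell/4}+\frac{80\eta}\ell\leq\frac{128\eta}\ell\;.\]
The last step uses $\ell\,2^{-\ell/4}\leq 3$. By~(\ref{eqn:beta}), $G_1\leq 11k\cdot 128\eta/\ell$. This proves~(\ref{eqn:claim}).

For this $t$, we combine~(\ref{eqn:sums}), the Cauchy--Schwarz inequality, and~(\ref{eqn:corr}):
\[\sum_{j\in J\setminus I}p_{I,t}(j)\geq\sum_{S\in\F}\hat f(S)^2\beta_t(d(S))\geq\frac{(2\eps\eta/3)^2}{G_t}\geq\frac{\eps^2\eta}{3168}\cdot\frac\ell k\;.\]
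The lemma follows because $V(I)+\nu_t\leq 7\eta$ and $7\cdot 3168<25000$.
\end{proof}

It may help to see why two values of $t$ are used. With $t=\ell$ alone, we would have to estimate a variable of range about $2^{\ell/4}$ at a scale that can be as small as $2^{-k}$, and the walk would be exponentially longer. With $t=1$ alone, a Fourier coefficient with just one variable outside $I$ is damped by a factor of order $k$, and the analysis would lose $k^k$. The second case of the proof shows that such coefficients of $g$ carry little weight when the error is tiny. It is an elementary instance of the familiar principle that functions of small support have little weight on low levels (cf.~\cite{Tal94}).

We can now prove the main result.

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, a $k$-junta $h$ with $\Delta(f,h)\leq(1+\eps)\opt(f)$ can be found from $O(k^62^k\eps^{-4}n\log^2(n/(\eps\delta)))$ steps of $\RW(f)$ in time $(C/\eps^2)^{k+2}n\log^2(n/\delta)$.
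\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:grow} with the parameters
\[\theta=\frac{c\,\eps^2}{16k}\;,\qquad m=\left\lceil\frac{12k2^k}{\theta^2}\ln\frac{8(4n)^{k+1}}\delta\right\rceil\;,\qquad R=\left\lceil\left(\frac{11}{c\,\eps^2}\right)^k\ln\frac4\delta\right\rceil\;.\]

\begin{algorithm}[htb]
\caption{GrowJuntas}\label{alg:grow}
\begin{algorithmic}[1]
\STATE {\bf Input} $k,\eps,\delta$, and access to $\RW(f)$
\STATE Using Lemma~\ref{lem:pairs} with error $\delta/2$, draw batches $\S_0,\ldots,\S_k$ of $m$ pairs each, where $\S_t$ has type $t$ for $t\in[k]$ and $\S_0$ has type $1$.
\STATE Let $\T=\{\emptyset\}$.
\FOR{each of $R$ independent runs}
\STATE Let $I=\emptyset$.
\FOR{each of $k$ rounds}
\STATE Toss a fair coin to choose between $t=1$ and $t=k-|I|$.
\STATE For all $j\notin I$, compute $q_{I,t}(j)$ by~(\ref{eqn:q}) from the averages of $Z^\pm_{I,t,j}$ over $\S_t$.
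\STATE Unless all these values are $0$, draw $j$ with probability proportional to $q_{I,t}(j)$, add $j$ to $I$, and insert $I$ into $\T$.
\ENDFOR
\ENDFOR
\STATE For every $I\in\T$, compute the majority junta $h_I$ from the first points of the pairs in $\S_1$.
\STATE {\bf Return} an $h_I$, $I\in\T$, with the fewest errors on the first points of the pairs in $\S_0$.
\end{algorithmic}
\end{algorithm}

{\em The estimates.} At a cost of $\delta/2$ in the failure probability, we may assume that all pairs are independent and have exactly the stated types. For every $I\subseteq[n]$ with $|I|\leq k$, we require the following:
\begin{enumerate}[(i)]
\item if $|I|<k$, the averages of $Z^\pm_{I,t,j}$ over $\S_t$ are $(\theta,\nu_t)$-accurate for all $t\in[k]$ and $j\notin I$;
\item the frequencies in $\S_1$ of the events $\{x|_I=\alpha,\ f(x)=\sigma\}$ are $(\theta,2^{-k})$-accurate;
\item the error rate of $h_I$ on $\S_0$ is a $(\theta,2^{-k})$-accurate estimate of $\Delta(f,h_I)$.
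\end{enumerate}
There are at most $(2n)^k(2nk+2^{k+1}+1)\leq(4n)^{k+1}$ estimates in this list. Inequality~(\ref{eqn:bernstein}) applies to each of them with $B/\nu\leq 4k2^k$. For (i) this is Lemma~\ref{lem:estimator}, and for (iii) we first condition on $\S_1$. By the choice of $m$, all requirements hold except with probability $\delta/4$. Fix batches for which they hold. Since all sets $I$ are covered, it does not matter that the runs choose their sets adaptively and reuse the data.

{\em The runs.} Let $g$ be a $J$-junta with $|J|=k$ and $\Delta(f,g)=\opt(f)$. Suppose that the current set $I$ is contained in $J$ but is not good, and let $\ell=k-|I|$. With probability at least $1/2$, the coin selects a value $t$ as in Lemma~\ref{lem:progress}. For this $t$, Corollary~\ref{cor:under} and~(\ref{eqn:sums}) give
\[\sum_{j\in J\setminus I}q_{I,t}(j)\geq\left(\frac{c\,\eps^2\ell}k-8\ell\theta\right)(V(I)+\nu_t)=\frac{c\,\eps^2\ell}{2k}\,(V(I)+\nu_t)>0\;,\qquad\sum_{j\notin I}q_{I,t}(j)\leq V(I)\;.\]
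So the round adds an element of $J\setminus I$ with probability at least $c\eps^2\ell/(4k)$. Since $J$ itself is good, a run visits a good set with probability at least
\[\prod_{\ell=1}^k\frac{c\,\eps^2\ell}{4k}=\left(\frac{c\,\eps^2}4\right)^k\frac{k!}{k^k}\geq\left(\frac{c\,\eps^2}{11}\right)^k\;.\]
By the choice of $R$, the list $\T$ contains a good set except with probability $\delta/4$.

{\em The output.} Let $I\in\T$ be good, let $g'$ be the corresponding subfunction, and let $h$ be the output. By the two parts of Proposition~\ref{prop:select},
\[\Delta(f,h)\leq\kappa\Delta(f,h_I)\leq\kappa^2\Delta(f,g')\leq\kappa^2(1+\eps/2)\opt(f)\leq(1+\eps)\opt(f)\;,\]
since $\kappa\leq 1+7\theta\leq 1+\eps/100$. The total failure probability is at most $\delta$.

{\em The resources.} We have $m=O(k^42^k\eps^{-4}\log(n/\delta))$, and Lemma~\ref{lem:pairs} with $M=(k+1)m$ gives the stated length of the walk. Each round takes time $O(mn)$, as does computing and evaluating one $h_I$. The running time is thus $O(Rkmn)$ plus a constant times the length of the walk. Both terms are within the stated bound for a suitable constant $C$.
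\end{proof}

Because Lemma~\ref{lem:progress} holds for every $g$ and speaks of its subfunctions, the result passes to subclasses.

\begin{corollary}\label{cor:subclass}
Let $\D$ be a nonempty class of $k$-juntas that is closed under fixing variables. Suppose that, given $I$ with $|I|\leq k$ and a sample of size $m$, an $I$-junta in $\D$ with the fewest errors can be found in time $\poly(2^k,n,m)$. Then, from $\RW(f)$, one can find with probability $1-\delta$ some $h\in\D$ with $\Delta(f,h)\leq(1+\eps)\min_{g\in\D}\Delta(f,g)$ in time $O(1/\eps^2)^k\poly(n,1/\eps,\log(1/\delta))$.
\end{corollary}
\begin{proof}
In Algorithm~\ref{alg:grow}, let $h_I$ instead be an $I$-junta in $\D$ with the fewest errors on $\S_0$. Increase $m$ by a factor $O(2^k)$, so that the union bound covers the error rates on $\S_0$ of all $k$-juntas, of which there are at most $n^k2^{2^k}$. Apply the analysis of the runs to a best $g\in\D$. The list contains a good set, and its subfunction $g'$ belongs to $\D$. The output makes no more errors on $\S_0$ than $g'$, so Proposition~\ref{prop:select}(b) completes the proof.
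\end{proof}

This applies, for example, to monotone $k$-juntas. A best monotone fit corresponds to an up-set of maximum weight in $\bits^{|I|}$, which can be found by a minimum cut computation~\cite{Pic76}.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Length of the Walk}

\begin{proposition}\label{prop:length}
Suppose that an algorithm observes at most $T$ steps of $\RW(f)$ and, for every $f$, meets the multiplicative goal with probability at least $2/3$. Then $T\geq(2^k/3-1)\,n/k$.
\end{proposition}
\begin{proof}
Let $f$ be a uniformly random $[k]$-junta. Then $\opt(f)=0$, so the algorithm must output $f$ itself. Given that the walk misses some value of $x|_{[k]}$, it succeeds with probability at most $1/2$. Hence all $2^k$ values are seen with probability at least $1/3$. But the expected number of values seen is at most $1+Tk/n$.
\end{proof}

\subsection{The Running Time}

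We use the following hypotheses, both for randomized algorithms with bounded error. The number of variables of a formula is denoted by $v$.

\begin{description}
\item[SETH~\cite{IP01}.] For every $\zeta>0$, there is a $w$ such that satisfiability of CNF formulas of width $w$ cannot be decided in time $O(2^{(1-\zeta)v})$.
\item[Gap-ETH~\cite{Din16,MR17}.] There are $\zeta,\eta>0$ and $D$ such that the following cannot be done in time $O(2^{\zeta v})$: given a CNF formula of width $3$ in which each variable occurs in at most $D$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least an $\eta$ fraction of the clauses.
\end{description}
Gap-ETH is often stated for formulas with $O(v)$ clauses. The form above follows by the linear-size reduction of Papadimitriou and Yannakakis~\cite{PY91}.

Fix $w$; the constants hidden below may depend on it. Let $\Phi$ be a formula with $v$ variables and $M$ clauses, each on between $1$ and $w$ distinct variables. Suppose that every variable occurs in between $1$ and $D$ clauses, so that $v/w\leq M\leq Dv$. Let $s\in[v]$. As in the reduction of P\u{a}tra\c{s}cu and Williams to dominating set~\cite{PW10}, we split the variables into $r=\lceil v/s\rceil$ blocks of size at most $s$. An {\em item} is a pair $(i,a)$, where $i$ is a block and $a$ is an assignment to that block. Each item gets a variable $x_{i,a}\in\bits$.

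We define a list of affine forms in these variables, called {\em tests}.
\begin{itemize}
\item For every block $i$, the list has $K=2^{w+1}Ds$ copies of the {\em block test} $\sum_a x_{i,a}$.
\item Let $\Gamma$ be a clause that meets $t_\Gamma$ blocks. For each of the $2^{|\Gamma|}-1$ assignments $\tau$ to its variables that satisfy it, the list has the {\em clause test} $t_\Gamma-1+\sum x_{i,a}$. The sum is over the items $(i,a)$ such that block $i$ meets $\Gamma$ and $a$ agrees with $\tau$ on their common variables.
\end{itemize}
For a set $P$ of items and a test $L$, let $L^P$ be obtained from $L$ by deleting the variables outside $P$. Put
\[\val(P)=\sum_L\E|L^P|\qquad\text{and}\qquad\val^*=Kr+\sum_\Gamma\Bigl((2^{|\Gamma|}-1)(t_\Gamma-1)+2^{1-t_\Gamma}\Bigr)\;.\]
Let $\xi_P$ be the assignment that uses, in each block, the first item of $P$ from that block, or a default item if there is none.

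\begin{lemma}\label{lem:forms}
If $\Phi$ is satisfiable, then some set $P$ of $r$ items has $\val(P)=\val^*$. If $|P|\leq r$ and $\xi_P$ violates $u$ clauses, then $\val(P)\leq\val^*-2^{1-w}u$.
\end{lemma}
\begin{proof}
First let $P$ contain exactly one item from each block. The block tests contribute $Kr$. A clause test for $(\Gamma,\tau)$ becomes $t_\Gamma-1$ plus a sum of at most $t_\Gamma$ independent signs, and there are exactly $t_\Gamma$ signs if and only if $\xi_P$ agrees with $\tau$. With fewer signs, the form is nonnegative, and its expected absolute value is $t_\Gamma-1$. With $t_\Gamma$ signs, its only negative value is $-1$, taken with probability $2^{-t_\Gamma}$, so its expected absolute value is $t_\Gamma-1+2^{1-t_\Gamma}$. Hence $\val(P)=\val^*-\sum 2^{1-t_\Gamma}$, where the sum is over the clauses violated by $\xi_P$. This proves both claims for such $P$.

Now let $|P|\leq r$ be arbitrary, and let $P'$ consist of the $r$ items used by $\xi_P$. It suffices to show that $\val(P)\leq\val(P')$. Let $n_i$ be the number of items of $P$ in block $i$, and let $X=|P\setminus P'|=\sum_i\max\{n_i-1,0\}$. A test for block $i$ has
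\[\E|L^P|\leq\sqrt{n_i}\leq n_i-\tfrac12\max\{n_i-1,0\}\;,\]
so the block tests contribute at most $Kr-KX/2$. For a clause test, Jensen's inequality gives $\E|L^P|\leq\E|L^{P\cup P'}|$. This exceeds $\E|L^{P'}|$ by at most the number of items of $P\setminus P'$ that occur in $L$. An item occurs in at most $2^wDs=K/2$ clause tests. So the clause tests contribute at most $KX/2$ more for $P$ than for $P'$.
\end{proof}

A test has $O(2^s)$ variables, so its typical size is only about $2^{s/2}$. This lets us turn the tests into one Boolean function while losing only about that factor in accuracy.

\begin{lemma}\label{lem:reduction}
Given $\Phi$, $s$, and $\eta\in(0,1]$, one can construct $f:\cube\ra\bits$, $k$, and $\eps$ with
\[k=r+O(\log(2Dv))\qquad\text{and}\qquad 1/\eps=O\Bigl(2^{s/2}\,(D/\eta)\sqrt{s+\log(D/\eta)}\Bigr)\]
such that the following holds. If $\Phi$ is satisfiable, then from any $k$-junta $h$ with $\Delta(f,h)\leq\opt(f)+\eps$ one can read off an assignment that violates fewer than $\eta M$ clauses. Both $n$ and the time to construct and evaluate $f$ are at most $\poly(2^s,v,D,1/\eta)$.
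\end{lemma}
\begin{proof}
Pad the list of tests with zero forms until its length $Q=2^\ell$ is a power of two, and index it as $(L_z)_{z\in\bits^\ell}$. Since $rs\leq 2v\leq 2wM$, we have $M\leq Q\leq 2(Kr+2^wM)=O(DM)$. Put
\[k=r+\ell+2\qquad\text{and}\qquad\lambda=2^{1-w}\eta M/Q=\Omega(\eta/D)\;.\]
Let $H$ be the least power of two with $H\geq w+\sqrt{2w2^s\ln(16w2^s/\lambda)}$, and let $\eps=\lambda/(16H)$. Write $\clip$ for truncation to $[-H,H]$. A test has at most $w2^s$ variables and a constant term in $[0,w]$, so Hoeffding's inequality gives
\begin{equation}\label{eqn:clip}
\E|L_z-\clip L_z|\leq 2w2^s\cdot 2\exp\left(-\frac{(H-w)^2}{2w2^s}\right)\leq\frac\lambda4\;.
\end{equation}

The function $f$ has the item variables $x$, the $\ell+2$ {\em control variables} $y_0,y_1,z_1,\ldots,z_\ell$, and $\log_2(2H)$ further disjoint groups of $k+1$ variables each. We identify the vector of parities of these groups, bijectively, with a number $U\in\{-H+\frac12,-H+\frac32,\ldots,H-\frac12\}$. Note that $\E_U[\sgn(L-U)]=\clip(L)/H$ for every integer $L$. Let $\chi=y_1z_1\cdots z_\ell$ and $G=\sgn(L_z(x)-U)$, and define
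\[f=\begin{cases}\chi&\text{if }y_0=-1\;,\\ G&\text{if }y_0=1\;.\end{cases}\]
The bounds on the parameters follow from these definitions. We next compute $\|f_J\|_1$ for a set $J$ of at most $k$ variables.

If $J$ misses one of $y_1,z_1,\ldots,z_\ell$, the branch $y_0=-1$ averages to zero, and $\|f_J\|_1\leq 1/2$. If $J$ contains these variables but misses $y_0$, then $f_J=(\chi+G_J)/2$. As $|G_J|\leq 1$, we get $|f_J|=(1+\chi G_J)/2$. Since $G_J$ does not depend on $y_1$, this has mean $1/2$.

Finally, suppose that $J$ contains all control variables, and let $P$ be its set of items, so that $|P|\leq r$. Every group has a variable outside $J$. Hence $U$ is uniform given $x$ and the variables in $J$. On the branch $y_0=1$, we therefore have $f_J=\E[\clip L_z(x)\mid x|_P]/H$ for each fixed $z$. Since $\E[L_z(x)\mid x|_P]=L_z^P$, inequality~(\ref{eqn:clip}) yields
\begin{equation}\label{eqn:norm}
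\left|\,2H\left(\|f_J\|_1-\frac12\right)-\frac{\val(P)}Q\,\right|\leq\frac\lambda4\;.
\end{equation}

Let $\Phi$ be satisfiable, and let $h$ be a $J$-junta with $|J|\leq k$ and $\Delta(f,h)\leq\opt(f)+\eps$. Then $\|f_J\|_1\geq\|f_{J^*}\|_1-2\eps$ for all $J^*$ with $|J^*|\leq k$. Let $J^*$ consist of the control variables and $r$ items of value $\val^*$. By~(\ref{eqn:norm}) for $J^*$,
\[2H\left(\|f_J\|_1-\frac12\right)\geq\frac{\val^*}Q-\frac\lambda4-4H\eps=\frac{\val^*}Q-\frac\lambda2>0\;,\]
where we used $\val^*\geq 2^{1-w}M\geq\lambda Q$. So $J$ contains all control variables. By~(\ref{eqn:norm}) for $J$, its set of items satisfies
\[\val(P)\geq\val^*-\tfrac34\lambda Q>\val^*-2^{1-w}\eta M\;.\]
By Lemma~\ref{lem:forms}, $\xi_P$ violates fewer than $\eta M$ clauses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, we run the assumed learner on the function of Lemma~\ref{lem:reduction}, answering its queries by evaluating $f$. We accept if its output yields an assignment that violates fewer than $\eta M$ clauses. A satisfiable formula is accepted with probability at least $2/3$. A formula with no such assignment is never accepted.

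(a) We may assume $\gamma<2$. Fix any width $w$. After removing repeated clauses, $M=O(v^w)$. Take $D=M$, $\eta=1/M$, and $s=\lceil v^{1-1/(2A)}\rceil$, so that the procedure decides satisfiability. We have $k=v/s+O(\log v)$, and hence $k^A=O(\sqrt v)$ and $ks=(1+o(1))v$. Also, $\log_2(1/\eps)\leq(1/2+o(1))s$. The quantities $n$ and $1/\eps$ and the cost of a query are all $2^{o(v)}$. The total time is therefore
\[2^{o(v)}\cdot\eps^{-(2-\gamma)k}\leq 2^{(1-\gamma/2+o(1))v}\;.\]
As $w$ was arbitrary, this contradicts SETH.

(b) Take $w=3$ and the constants $\zeta,\eta,D$ of Gap-ETH, and put $\alpha=\zeta/3$. For a fixed $\eps$, let $s=\lfloor\log_2(1/\eps)\rfloor$. The accuracy $\eps'$ required by Lemma~\ref{lem:reduction} satisfies $1/\eps'=O(2^{s/2}\sqrt s)$. So $\eps\leq\eps'$ once $\eps$ is below some constant $\eps_0$, and the learner is accurate enough. Since $s$ is fixed, $n=\poly(v)$ and $k=v/s+O(\log v)$. The total time is at most $2^{2\alpha sk}\poly(v)=2^{2\zeta v/3}\poly(v)$, which contradicts Gap-ETH.
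\end{proof}

\appendix

\section{Noisy Pairs from a Random Walk}\label{sec:pairs}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
To {\em advance the walk by time $u$}, draw a Poisson variable with mean $nu/2$ and request that many steps. The numbers of flips of the $n$ coordinates are then independent Poisson variables with mean $u/2$. So the coordinates change sign independently, each with probability $(1-e^{-u})/2$, and independently of the past.

Let $u_0=\ln(2Mn/\delta)$. For $i=1,\ldots,M$, record the current point as $x^i$, advance by time $\ln(1/\rho_i)$, record the current point as $y^i$, and then advance by time $u_0$. The vector of sign changes during an advance by $u_0$ is within total variation distance $ne^{-u_0}/2=\delta/(4M)$ of uniform. If all these vectors were uniform, the pairs $(x^i,y^i)$ would be independent and $\rho_i$-correlated. The actual distribution is thus within $\delta/4$ of the desired one.

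The total number $N$ of steps is Poisson with mean at most $\Lambda=Mnu_0$, because $\ln(1/\rho_i)\leq u_0$. By Markov's inequality for $e^N$,
\[\Pr[N>3\Lambda]\leq e^{(e-1)\Lambda-3\Lambda}\leq e^{-u_0}\leq\delta/2\;.\]
We give up if more than $3\Lambda$ steps are needed. This changes the distribution by at most $\delta/2$.
\end{proof}

\end{document}
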